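# Training with Regret Loss on the Probability Simplex: Sharp Stepsizes and Global Minimizers with Linear Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a single-layer linear self-attention model with a softmax output, trained with the squared regret loss on Gaussian losses with $d$ actions and horizon $T$. Park and Ozdaglar (2026) identified smoothed fictitious play as a stationary point of this objective. Their analysis locates its stepsize within a factor of about $\sqrt d$, and leaves convergence of training and global optimality open. Our first result shows that every stationary stepsize is $\Theta(\sqrt{\log d/T})$ with absolute constants, and equals $(1+o(1))\sqrt{2\log d/T}$ as $d,T\to\infty$. Gradient flow from zero initialization converges to such a point, so training produces an algorithm with minimax-optimal regret, including the asymptotic leading constant. Our second result answers the question of global optimality in the negative. For all large $d$ and all $T\ge\log d$, smoothed fictitious play does not minimize the loss. Moreover, for each large $d$, every global minimizer has worst-case regret linear in $T$. The stepsize, convergence and suboptimality results extend to the swap-regret loss.

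## 1 Introduction

Language models are increasingly used to make decisions over many rounds, and regret is the standard measure of how well an agent adapts in that setting. Park et al. (2025) proposed to use regret itself as a training objective. For a single linear attention layer with policies in a Euclidean ball, they proved that globally minimizing this *regret loss* yields Follow-the-Regularized-Leader (FTRL).

Finite games call for policies in the probability simplex. Park and Ozdaglar (2026) treated this case by training through a softmax output. Their main theorem states that smoothed fictitious play with some stepsize $k=\tilde\Theta(1/\sqrt T)$ is a stationary point of the regret loss.

That theorem leaves three questions. The first is the size of $k$. Its proof places one stationary stepsize between $\tilde\Theta(1/\sqrt{Td})$ and $\tilde\Theta(1/\sqrt T)$, which certifies only $\tilde O(\sqrt{Td})$ regret, whereas the optimal rate is $\sqrt{T\log d}$. The second is whether training reaches the stationary point. The third is whether it is a global minimizer, as it is on the ball.

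In this paper, we address all three. Our first contribution (Theorem 1) determines every stationary stepsize up to absolute constants, gives its exact asymptotics for large $d$, and proves convergence of gradient flow from zero. Our second contribution (Theorem 2) shows that, for large $d$, a configuration that breaks the symmetry between the actions has strictly smaller loss, and that near-optimal training loss forces linear regret. Thus gradient flow from zero finds an optimal no-regret algorithm, while global minimization of the same loss does not give a no-regret algorithm at all. Table 1 compares these results with earlier work.

**Notation.** We write $\mathbf 1$ for the all-ones vector, $e_j$ for the standard basis vectors, $\Pi_0=I-\mathbf 1\mathbf 1^\top/d$, and $\|\cdot\|$ for the Euclidean norm. The standard normal density, distribution function and upper tail are $\varphi$, $\Phi$ and $\bar\Phi$. We write $\mathbb E[U;A]$ for the expectation of $U$ times the indicator of $A$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and subscripts indicate dependence on a parameter. Logarithms are natural, and throughout
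$$b:=\sqrt{2\log d}.$$

## 2 Preliminaries

### 2.1 Linear Self-Attention

We use the reduced model of Park and Ozdaglar (2026). Its parameters are $\theta=(V,a,v_c)\in\mathbb R^{d\times d}\times\mathbb R^d\times\mathbb R^d$. Given loss vectors $\ell_1,\dots,\ell_t\in\mathbb R^d$, it outputs
$$\pi_{t+1}=\operatorname{Softmax}\Big(\sum_{i=1}^t\big(V\ell_i\ell_i^\top a+(V+v_ca^\top)\ell_i+v_c\big)\Big).\tag{1}$$
Let $S_t=\sum_{i\le t}\ell_i$. The configuration $\theta_k:=(-kI,\mathbf 0,v\mathbf 1)$, with $v$ arbitrary, gives $\pi_{t+1}=\operatorname{Softmax}(-kS_t)$. This is *smoothed fictitious play* with stepsize $k$, also known as Hedge or entropy-regularized FTRL.

### 2.2 Performance Metric: External Regret

The regret of the policies $\pi_1,\dots,\pi_T$ is
$$\mathrm{Regret}=\sum_{t=1}^T\langle\ell_t,\pi_t\rangle-\min_jS_{T,j}.$$
Smoothed fictitious play with $k>0$ satisfies
$$\mathrm{Regret}\le\frac{\log d}{k}+\frac k2\sum_{t=1}^T\|\ell_t\|_\infty^2.\tag{2}$$
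For losses in $[-1,1]^d$, the choice $k=\sqrt{2\log d/T}$ gives $\sqrt{2T\log d}$. No algorithm has a smaller leading constant in the limit $T\to\infty$ followed by $d\to\infty$ (Cesa-Bianchi and Lugosi, 2006, proof of Theorem 2.2, and Theorem 3.7).

### 2.3 Regret Loss Training

The training objective is
$$\mathcal L(\theta)=\mathbb E[\mathrm{Regret}^2],\qquad \ell_1,\dots,\ell_T\ \text{i.i.d.}\ \mathcal N(\mathbf 0,I).$$
Let $J=\arg\min_jS_{T,j}$. Our analysis starts from the observation that $\mathcal L$ is, up to a constant, the squared error of predicting $J$.

**Lemma 1.** *For any policies such that $\pi_t$ depends only on $\ell_1,\dots,\ell_{t-1}$,*
$$\mathbb E[\mathrm{Regret}^2]=\mathbb E\big[(\min_jS_{T,j})^2\big]-T+\sum_{t=1}^T\mathbb E\|\pi_t-e_J\|^2.\tag{3}$$

*Proof.* The terms $\langle\ell_t,\pi_t\rangle$ are martingale differences, so their sum has second moment $\sum_t\mathbb E\|\pi_t\|^2$. As a function of $\ell_t$, the minimum is Lipschitz with gradient $e_J$ almost everywhere, and $\pi_t$ is constant. Stein's lemma therefore gives $\mathbb E[\langle\ell_t,\pi_t\rangle\min_jS_{T,j}]=\mathbb E\langle\pi_t,e_J\rangle$. Expanding the square proves (3). ∎

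Park and Ozdaglar (2026) obtained the derivative of (3) along the family $\theta_k$, also by Stein's lemma. The identity itself lets us compare configurations that are far apart.

| Result | Policy space | Solution studied | Conclusion |
|---|---|---|---|
| Park et al. (2025), Thm. 5.2 | Ball | Global minimizer | FTRL |
| Park and Ozdaglar (2026), Thm. 1 and its proof | Simplex | One stationary $\theta_k$ | $k$ between $\tilde\Theta(1/\sqrt{Td})$ and $\tilde\Theta(1/\sqrt T)$ |
| **Theorem 1** | Simplex | Every stationary $\theta_k$; limit of gradient flow from zero | $k=\Theta(\sqrt{\log d/T})$, with the exact asymptotic constant |
| **Theorem 2** | Simplex, large $d$ | Every global minimizer | Not smoothed fictitious play; linear regret |

*Table 1: Guarantees for single-layer linear attention trained with regret loss.*

## 3 Emergence of the Minimax-Optimal Stepsize

Let $\mathcal K(d,T)$ be the set of all $k\in\mathbb R$ for which $\theta_k$ is a stationary point of $\mathcal L$ in the full parameter space.

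**Theorem 1.** *Let $d,T\ge2$.*

*(a) The set $\mathcal K(d,T)$ is nonempty, and $k\mapsto\mathcal L(\theta_k)$ attains its minimum over $\mathbb R$ in this set. The gradient flow $\dot\theta=-\nabla\mathcal L(\theta)$ started at $\theta=0$ converges to a stationary point whose forward pass is smoothed fictitious play with stepsize $\min\mathcal K(d,T)$.*

*(b) Every $k\in\mathcal K(d,T)$ satisfies $c\sqrt{\log d/T}\le k\le C\sqrt{\log d/T}$.*

*(c) As $d\to\infty$, uniformly over $T\ge3$ and $k\in\mathcal K(d,T)$,*
$$k=\frac{1+o(1)}{1+\sqrt{2-2\sqrt{1-1/T}}}\,\sqrt{\frac{2\log d}{T-1}}.$$
*In particular, $k=(1+o(1))\sqrt{2\log d/T}$ when $d,T\to\infty$ at any relative rate.*

**Proof structure for Theorem 1.** Symmetry reduces both stationarity and the flow to the scalar function $\mathcal L(\theta_k)$. By (3), each round pays a penalty $\mathbb E\|\pi_t\|^2$ for concentration and earns a reward $2\mathbb E\pi_{t,J}$. A softmax of independent Gaussians is the Gibbs measure of the random energy model (Derrida, 1981), which concentrates on a few coordinates once $k\sqrt t$ exceeds $b$. Below this threshold, we estimate the derivatives of the penalty and the reward as powers of $d$. The formula in (c) is the point where the two exponents cross. Above the threshold, we show that the derivative of the penalty dominates. The proof is in Appendix A and uses none of the estimates of Park and Ozdaglar (2026).

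**Corollary 1.** *For every $k\in\mathcal K(d,T)$, the model $\theta_k$ has regret at most $C\sqrt{T\log d}$ on all losses in $[-1,1]^d$. As $d,T\to\infty$, its regret is at most $(1+o(1))\sqrt{2T\log d}$. If all players of a game with $d$ actions each and rewards in $[-1,1]$ use such a model, their time-averaged joint play is a $C\sqrt{\log d/T}$-approximate coarse correlated equilibrium.*

*Proof.* Insert Theorem 1 into (2). A player's largest gain from a fixed deviation is her regret divided by $T$. ∎

## 4 Global Minimizers of the Regret Loss

We next minimize over all parameters. The infimum need not be attained, so the statement also covers approximate minimizers.

**Theorem 2.** *There is an absolute constant $d_0$ such that the following hold for every $d\ge d_0$.*

*(a) For every $T\ge\log d$,*
$$\inf_\theta\mathcal L(\theta)\le\min_k\mathcal L(\theta_k)-\frac{2T}{(\log d)^8}.$$

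*(b) There are $c_d>0$ and $T_d$ with the following property. If $T\ge T_d$ and $\mathcal L(\theta)\le\inf\mathcal L+T/(\log d)^8$, then the model $\theta$ has regret at least $c_dT$ on some sequence of losses in $[-1,1]^d$.*

The condition $T\ge\log d$ covers every horizon at which learning is possible. If $T<\log d$, the actions can realize all $2^T$ sign sequences, and every algorithm has worst-case regret of order $T$.

**Proof structure for Theorem 2.** The best action is predictable only near the end of the horizon, in a fraction of the rounds of order roughly $1/\log d$. Smoothed fictitious play cannot concentrate in those rounds without also concentrating over a much longer period. Its net gain in (3), per round, is therefore smaller than every negative power of $\log d$, even if an arbitrary bias $v_c$ is allowed.

We then build a model that observes only a subset of the actions. When one of them is doing exceptionally well, the model gives it a small weight $1/m$ and spreads the remaining weight over $m^2$ unobserved actions. The reward scales as $1/m$ and the penalty as $1/m^2$, which gives a polylogarithmic net gain.

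Finally, a compactness argument shows that models with $o(T)$ worst-case regret behave on Gaussian inputs like smoothed fictitious play with a bias. They cannot match this gain. The proof is in Appendix C.

**Remark.** By (3), the optimal policy among all algorithms is $\pi_{t+1}=\mathbb E[e_J\mid S_t]$. This is follow-the-perturbed-leader with Gaussian perturbations of variance $T-t$, and it treats the actions symmetrically. The symmetry breaking in Theorem 2 arises because model (1) can only approximate this policy.

## 5 Swap-Regret Loss Minimization

Park and Ozdaglar (2026) also give an architecture for the reduction of Blum and Mansour (2007). Its inputs are $x_t=(x_{1,t},\dots,x_{d,t})\in\mathbb R^{d^2}$. Head $j$ applies (1) to these inputs, with parameters $V^{(j)}\in\mathbb R^{d\times d^2}$, $a^{(j)}\in\mathbb R^{d^2}$ and $v_c^{(j)}\in\mathbb R^d$, and outputs a distribution $p_{j,t}$. At deployment, $\pi_t$ is the fixed point of the matrix with columns $p_{j,t}$, and $x_{j,t}=\pi_{t,j}\ell_t$.

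Their swap-regret loss is $\mathcal L_{\rm swap}=\mathbb E[(\sum_jR_j)^2]$, where the $x_t$ are i.i.d. standard Gaussian and $R_j$ is the regret of head $j$ on $(x_{j,t})_t$. Let $\theta_k^{\rm BM}$ be the configuration in which $V^{(j)}$ is $-kI$ on block $j$ and zero elsewhere, $a^{(j)}=\mathbf 0$, and $v_c^{(j)}=v\mathbf 1$.

**Theorem 3.** *The configuration $\theta^{\rm BM}_k$ is stationary for $\mathcal L_{\rm swap}$ if and only if $k\in\mathcal K(d,T)$. Gradient flow from zero converges to a point with the forward pass of $\theta_k^{\rm BM}$, where $k=\min\mathcal K(d,T)$. For $d\ge d_0$ and $T\ge\log d$,*
$$\inf\mathcal L_{\rm swap}\le\min_k\mathcal L_{\rm swap}(\theta^{\rm BM}_k)-\frac{2dT}{(\log d)^8}.$$

The proof is in Appendix D. Swap regret is at most the sum of the regrets of the heads (Blum and Mansour, 2007). Since $\sum_j\pi_{t,j}^2\le1$, (2) bounds this sum by $d\log d/k+kT/2$ for losses in $[-1,1]^d$. The trained model therefore has swap regret $O(d\sqrt{T\log d})$. Multiplying its value matrices by $\sqrt d$ at deployment gives $O(\sqrt{dT\log d})$.

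## 6 Conclusion

On the simplex, regret-loss training from zero initialization recovers smoothed fictitious play together with its optimal tuning. For many actions, the global minimizers of the same loss have linear regret. A no-regret guarantee for this model must therefore depend on the optimization procedure as well as on the objective.

Several questions remain. We have not proved that $\mathcal K(d,T)$ is a single point, or that its elements give local minimizers in the full parameter space. Our convergence result concerns the population gradient flow from zero in the parameterization (1), and does not cover random initialization. Finally, the constant $d_0$ produced by our proof is very large, so smoothed fictitious play may still be globally optimal for small $d$.

## A Proof of Theorem 1

### A.1 Reduction to one variable

The loss $\mathcal L$ is smooth, since the derivatives of its integrand in $\theta$ are bounded by polynomials in the losses, locally uniformly in $\theta$. Put $L(k)=\mathcal L(\theta_k)$. We claim that, both at $\theta_k$ and at $(-k\Pi_0,\mathbf 0,\mathbf 0)$,
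$$\nabla\mathcal L=\Big(-\frac{L'(k)}{d-1}\,\Pi_0,\ \mathbf 0,\ \mathbf 0\Big).\tag{4}$$

The loss is invariant under $(V,a,v_c)\mapsto(PVP^\top,Pa,Pv_c)$ for permutation matrices $P$, and both points are fixed by these maps. Hence $\nabla_V\mathcal L$ is a combination of $I$ and $\mathbf 1\mathbf 1^\top$, and the other two gradients are multiples of $\mathbf 1$. The loss depends on $(V,v_c)$ only through $(\Pi_0V,\Pi_0v_c)$. Therefore $\nabla_{v_c}\mathcal L=\mathbf 0$ and $\nabla_V\mathcal L$ is a multiple of $\Pi_0$, whose coefficient is given by the chain rule.

For $a=\epsilon\mathbf 1$, the logits equal $-k\sum_i(1+\epsilon\mathbf 1^\top\ell_i)\Pi_0\ell_i$ up to a multiple of $\mathbf 1$. Reflecting every $\ell_i$ in the hyperplane $\mathbf 1^\perp$ preserves their law, the vectors $\Pi_0\ell_i$ and the index $J$, and changes the sign of $\mathbf 1^\top\ell_i$. By (3), the loss is even in $\epsilon$. This proves (4), so $\mathcal K(d,T)$ is the zero set of $L'$.

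For $r\in[0,1)$, let $Y,\xi$ be independent $\mathcal N(\mathbf 0,I)$ vectors. Set
$$X=rY+\sqrt{1-r^2}\,\xi,\qquad J=\arg\max_jY_j,\qquad\pi=\operatorname{Softmax}(\gamma X),$$
$$F(\gamma)=\mathbb E\|\pi\|^2,\qquad G_r(\gamma)=\mathbb E\pi_J.$$
The pair $(-S_t/\sqrt t,-S_T/\sqrt T)$ has the law of $(X,Y)$ with $r=r_t:=\sqrt{t/T}$. Writing $\beta=k\sqrt T$, we get from (3) that $L'(k)=T^{3/2}D(\beta)$, where
$$D(\beta)=\frac1T\sum_{t=1}^{T-1}r_t\big[F'(\beta r_t)-2G_{r_t}'(\beta r_t)\big].\tag{5}$$
We use the following three lemmas, which are proved in Appendix B.

**Lemma 2 (General bounds).**

*(i) $F'(\gamma)$ has the sign of $\gamma$. If $r>0$, then $G_r'(\gamma)>0$ for all $\gamma$.*

*(ii) For $\gamma\ge0$, we have $F'(\gamma)\le2\gamma F(\gamma)\le2\gamma e^{\gamma^2}/d$ and $G_r'(\gamma)\le d^{-(1-r^2)/4}$.*

*(iii) For $r\ge1/2$ and $0\le\gamma\le b/6$, we have $G_r'(\gamma)\ge c\,(b/d)\,e^{c\gamma b-2\gamma^2}$.*

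**Lemma 3 (Above the threshold).** *If $\epsilon>0$ and $\gamma\ge(1+\epsilon)b$, then*
$$F'(\gamma)\ge\frac{c_\epsilon b}{\gamma^2},\qquad G_r'(\gamma)\le\frac{r}{\sqrt{1-r^2}}\cdot\frac{C_\epsilon b}{\gamma^3}.$$

Define the continuous function
$$I(y)=\begin{cases}1-2y^2,&0<y\le1/\sqrt3,\\ (1-y^2)^2/(4y^2),&1/\sqrt3\le y\le1,\\ 0,&y\ge1.\end{cases}$$

**Lemma 4 (Exponents).** *Fix $\delta\in(0,1/2)$. As $d\to\infty$, the following hold uniformly in $y$ and $r$.*

*(i) If $\delta\le y\le1-\delta$, then $F(yb)\le d^{-I(y)+o(1)}$ and $G_r'(yb)\le d^{-(1-ry)^2+o(1)}$.*

*(ii) If $1/\sqrt3\le y\le1/\delta$, then $F'(yb)\ge d^{-I(y)-o(1)}$.*

*(iii) If $\delta\le y\le1-\delta$, $r\ge1/2$ and $r+y(1-r^2)\le\frac{1+y^2}{2y}$, then $G_r'(yb)\ge d^{-(1-ry)^2-o(1)}$.*

### A.2 Proof of parts (a) and (b)

**Small stepsizes.** Lemma 2(i) gives $D(\beta)<0$ for $\beta\le0$. At least $T/2$ indices in (5) have $r_t\ge1/2$. For $0<\beta\le b/6$, Lemma 2 therefore gives
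$$d\,D(\beta)\le2\beta e^{\beta^2}-cb\,e^{c\beta b-2\beta^2}.$$
This is negative for $\beta\le c_0b$, where $c_0$ is a small absolute constant.

**Large stepsizes.** Let $\epsilon\in(0,1]$ and suppose that $\vartheta:=(1+\epsilon)b/\beta<1$. Let $\alpha T$ be the number of indices in (5) with $r_t\ge\vartheta$. By Lemma 3, each corresponding summand is at least
$$\frac{c_\epsilon b}{\beta^2}-\frac{C_\epsilon b}{\beta^3\,r_t\sqrt{1-r_t^2}}.$$
Also,
$$\frac1T\sum_{t=1}^{T-1}\frac1{r_t\sqrt{1-r_t^2}}=\sum_{t=1}^{T-1}\frac1{\sqrt{t(T-t)}}\le4.$$
There are at most $\vartheta^2T$ other summands, and by Lemma 2 each is at least $-2\vartheta d^{-(1-\vartheta^2)/4}$. Hence
$$\frac{\beta^2}{b}D(\beta)\ge c_\epsilon\alpha-\frac{C_\epsilon}{\beta}-8\vartheta\,b\,d^{-(1-\vartheta^2)/4}.\tag{6}$$
Take $\epsilon=1$ and $\beta\ge C_0b$ with $C_0\ge4$. Then $\vartheta\le2/C_0\le1/2$ and $\alpha\ge1/2$. Since $b\,d^{-3/16}$ is bounded, (6) is positive when $C_0$ is a large absolute constant.

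Thus $D<0$ on $(-\infty,c_0b]$ and $D>0$ on $[C_0b,\infty)$. This proves (b) and the first sentence of (a).

**Gradient flow.** By (4) and uniqueness for smooth differential equations, the flow from zero has the form $(-k\Pi_0,\mathbf 0,\mathbf 0)$ with $\dot k=-L'(k)/(d-1)$ and $k(0)=0$. Since $L'<0$ to the left of its smallest zero, $k$ increases and converges to that zero. ∎

### A.3 Proof of part (c)

For $\varrho\in[\sqrt{2/3},1]$, put $y^*(\varrho)=1/(1+\sqrt{2-2\varrho})$. Then $1/\sqrt3<y^*(\varrho)\le1$. We first show that, for $0<y<1$,
$$I(y)-(1-\varrho y)^2\ \text{ has the sign of }\ y^*(\varrho)-y.\tag{7}$$
For every $y\in(0,1)$, the quantity
$$\frac{1-y^2}{2y}-(1-\varrho y)=\frac{(1-y)^2-(2-2\varrho)y^2}{2y}\tag{8}$$
has the sign of $y^*(\varrho)-y$. This gives (7) for $y\ge1/\sqrt3$. For smaller $y$, the expression in (7) is $y\,(2\varrho-(2+\varrho^2)y)$, which is positive because $2\varrho/(2+\varrho^2)>0.6$. For $y<y^*(\varrho)$, positivity of (8) also gives
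$$\frac{1+y^2}{2y}-\varrho-y(1-\varrho^2)>(1-\varrho)(1-\varrho y)\ge0.\tag{9}$$

Now take any sequence with $d\to\infty$, $T\ge3$ and $D(\beta)=0$. By (b), we may pass to a subsequence along which $T$ is constant or tends to infinity, $r_{T-1}\to\varrho$, and $\beta r_{T-1}/b\to y\in(0,\infty)$. Since $\beta r_{T-1}=k\sqrt{T-1}$, it suffices to prove that $y=y^*(\varrho)$.

*Case 1: $y<y^*(\varrho)$.* By Lemmas 2 and 4(i), every $t$ satisfies
$$F'(\beta r_t)\le2\beta F(\beta r_{T-1})\le d^{-I(y)+o(1)}.$$
For a small fixed $\eta>0$, at least $\eta T$ indices have $r_t\ge r_{T-1}-\eta$. By (9), Lemma 4(iii) applies to them and gives $G'_{r_t}(\beta r_t)\ge d^{-(1-\varrho y)^2-O(\eta)-o(1)}$. The remaining $G'_{r_t}$ are positive. If $\eta$ is small enough, (7) yields $D(\beta)<0$ for large $d$.

*Case 2: $y>y^*(\varrho)$ and $T$ is constant.* Lemma 4(ii) gives $F'(\beta r_{T-1})\ge d^{-I(y)-o(1)}$, and the remaining $F'$ terms are positive. If $y<1$, Lemma 4(i) bounds every $G'_{r_t}(\beta r_t)$ by $d^{-(1-\varrho y)^2+o(1)}$, which is of smaller order by (7). If $y\ge1$, then $I(y)=0$, and Lemma 2(ii) bounds these terms by $d^{-1/(4T)}$. Either way, $D(\beta)>0$ for large $d$.

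*Case 3: $y>y^*(\varrho)$ and $T\to\infty$.* Here $\varrho=1$ and $y>1$. Choose $\epsilon\in(0,1]$ with $1+\epsilon<y$. In (6), $\vartheta$ converges to a limit below $1$. So $\alpha$ has a positive limit and the last two terms vanish, which gives $D(\beta)>0$ for large $d$.

Each case contradicts $D(\beta)=0$. ∎

## B Deferred Lemmas

We keep the notation of Appendix A.1 and put $p=\mathbb E[e_J\mid X]$ and $Z=\sum_ie^{\gamma X_i}$. We use the following standard facts.

1. *Stein's lemma* (Stein, 1981): $\mathbb E[X_if(X)]=\mathbb E[\partial_if(X)]$ for Lipschitz $f$.
2. *Gaussian concentration* (Boucheron et al., 2013, Theorem 5.5): $\mathbb Ee^{x f(X)}\le e^{x\mathbb Ef(X)+x^2/2}$ for $1$-Lipschitz $f$ and real $x$.
3. *Chebyshev's association inequality*: a nondecreasing and a nonincreasing function of one real random variable have nonpositive covariance.
4. *Hypercontractivity* (Nelson, 1973): $\|\mathbb E[f(Y)\mid X]\|_{L^2}\le\|f(Y)\|_{L^{1+r^2}}$.

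Applying the last fact to the indicators of the events $\{J=j\}$ gives
$$\mathbb E\|p\|^2\le d^{\,1-2/(1+r^2)}\le d^{-(1-r^2)/2}.\tag{10}$$
The maximum $M$ of $d$ independent standard Gaussians satisfies $\mathbb Ee^{bM}\le de^{b^2/2}=e^{b^2}$. By Jensen's inequality,
$$\mathbb EM\le b,\qquad\mathbb Ee^{xM}\le e^{xb}\quad(0\le x\le b).\tag{11}$$
Define $q\in[0,b]$ by $\bar\Phi(q)=1/d$. The Mills ratio bounds $c(1+x)\le\varphi(x)/\bar\Phi(x)\le1+x$ for $x\ge0$ give
$$1+q\ge cb,\qquad cb/d\le\varphi(q)\le Cb/d,\qquad b-q\to0\ \text{ as }d\to\infty.$$

**Derivative identities.** Differentiating the softmax gives
$$\begin{aligned}F'(\gamma)&=2\,\mathbb E\sum_{i<j}\pi_i\pi_j(\pi_i-\pi_j)(X_i-X_j),\\ G_r'(\gamma)&=\mathbb E\sum_ip_i\pi_i\big(X_i-\langle\pi,X\rangle\big)=\mathbb E\sum_{i<j}\pi_i\pi_j(p_i-p_j)(X_i-X_j).\end{aligned}\tag{12}$$
Let $\Delta=X_1-X_2$. Given $X$, the law of $Y$ is $\mathcal N(rX,(1-r^2)I)$. Exchanging $Y_1$ and $Y_2$ in its density shows that
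$$p_1-p_2=\mathbb E\Big[1-e^{-r\Delta(Y_1-Y_2)/(1-r^2)};\ J=1\ \Big|\ X\Big].$$
So $p_1-p_2$ has the sign of $\Delta$ when $r>0$. For $\gamma\ge0$, all pair terms in (12) are nonnegative, and we may restrict them to events. For $\gamma>0$ this gives
$$F'(\gamma)\ge cd^2\,\mathbb E\big[\pi_1^3\,\Delta e^{-\gamma\Delta};\ \Delta\ge1/\gamma\big],\tag{13}$$
and for $r\ge1/2$ it gives
$$G_r'(\gamma)\ge cd^2\,\mathbb E\big[\pi_1\pi_2\Delta;\ J=1,\ Y_1-Y_2\ge1,\ \Delta\ge1/2\big].\tag{14}$$
We will apply (14) on the event
$$\mathcal E=\Big\{Y_i\le q\text{ for all }i\ge3,\quad\sum_{i\ge3}e^{\gamma X_i}\le4de^{\gamma^2/2}\Big\}.$$
It is independent of the first two coordinates, and Markov's inequality gives $\mathbb P(\mathcal E)\ge1/e-1/4>0$.

**Proof of Lemma 2.** Part (i) follows from (12) and the sign of $p_1-p_2$.

(ii) The Laplacian of $z\mapsto\|\operatorname{Softmax}(z)\|^2$ is $2\|\pi\|^2-8\sum_i\pi_i^3+6\|\pi\|^4$. It is at most $2\|\pi\|^2$, because $\|\pi\|^4\le\sum_i\pi_i^3$. Stein's lemma gives $F'\le2\gamma F$. Since $F(0)=1/d$, it follows that $F\le e^{\gamma^2}/d$.

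Stein's lemma also gives $\mathbb E\langle\pi,X\rangle=\gamma(1-F)$. Write $\operatorname{Var}_\pi X=\sum_i\pi_i(X_i-\langle\pi,X\rangle)^2$. Differentiating in $\gamma$ yields $\mathbb E\operatorname{Var}_\pi X=1-F-\gamma F'\le1$. By (12) and Cauchy–Schwarz, $G_r'\le(\mathbb E\|p\|^2\cdot\mathbb E\operatorname{Var}_\pi X)^{1/2}$. Now apply (10).

(iii) Intersect $\mathcal E$ with the event
$$Y_1\in[q,q+1/b],\quad\xi_1\in[0,1],\quad Y_2\in[-2,-1],\quad\xi_2\in[-1,0].$$
The intersection has probability at least $c/d$. On it, $J=1$, $Y_1-Y_2\ge1$, $\Delta\ge(1+q)/2$, $X_1\in[q/2,q+2]$ and $X_2\in[-3,0]$. Since $\gamma(q+2)\le b^2/2$, we also have $Z\le6de^{\gamma^2/2}$. Thus (14) gives
$$G_r'(\gamma)\ge c\,(b/d)\,e^{\gamma(q/2-3)-\gamma^2}.$$
Finally, use $q\ge cb-1$ and $7\gamma/2\le\gamma^2+4$. ∎

**Proof of Lemma 3.** For the first bound, the event that $X_2\in[q,q+1/b]$ and $\Delta\in[1/\gamma,2/\gamma]$ has probability at least $c\varphi(q)^2/(b\gamma)\ge cb/(\gamma d^2)$. Independently, with probability at least $1/e$, all $i\ge3$ satisfy $X_i\le q$. Conditionally on this, the mean of $\sum_{i\ge3}e^{\gamma(X_i-q)}$ is at most
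$$2d\varphi(q)\int_0^\infty e^{-(\gamma-q)x}\,dx\le C/\epsilon.$$
By Markov's inequality, $\pi_1\ge c_\epsilon$ with conditional probability at least $1/2$. The integrand in (13) is then at least $c_\epsilon/\gamma$, which proves the first bound.

For the second bound, exchanging $X_i$ and $X_j$ exchanges $p_i$ and $p_j$. The total variation distance between $\mathcal N(x,\sigma^2I)$ and $\mathcal N(x',\sigma^2I)$ is at most $\|x-x'\|/(\sigma\sqrt{2\pi})$. Hence $|p_i-p_j|\le r|X_i-X_j|/\sqrt{1-r^2}$. With $M=\max_iX_i$, (12) gives
$$G_r'(\gamma)\le\frac r{\sqrt{1-r^2}}\,\mathbb E\operatorname{Var}_\pi X\le\frac r{\sqrt{1-r^2}}\,\mathbb E\sum_i(M-X_i)^2e^{-\gamma(M-X_i)}.\tag{15}$$
Given $M$, the other $d-1$ coordinates have density $\varphi/\Phi(M)$ on $(-\infty,M)$. The positive gaps $M-X_i$ therefore have intensity
$$\mathbb E\big[g(M)\,e^{xM-x^2/2}\big]\quad\text{at }x>0,\qquad\text{where } g=(d-1)\varphi/\Phi.$$
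The function $g$ is decreasing, and integration by parts gives
$$\mathbb Eg(M)=\int d(d-1)\varphi^2\Phi^{d-2}=\mathbb EM\le b.$$
By the association inequality and Gaussian concentration, the intensity is at most $be^{bx}$. The last expectation in (15) is thus at most $2b/(\gamma-b)^3\le C_\epsilon b/\gamma^3$. ∎

**Proof of Lemma 4.** Let $\gamma=yb$. We use repeatedly that $e^{O(b)}=d^{o(1)}$, and that for bounded $x$ a standard Gaussian lies in a unit interval at $xb+O(1)$ with probability $d^{-x^2+o(1)}$.

(i) The number of coordinates with $X_i\ge\gamma$ is binomial with mean $d^{1-y^2-o(1)}$. By Chernoff's bound, $Z\ge Z_0$ outside an event of probability $O(d^{-2})$, for a deterministic $Z_0=d^{1+y^2-o(1)}$. For $\alpha\in[0,2]$ we have $\pi_1^2\le\pi_1^\alpha$, so
$$F(\gamma)\le O(d^{-2})+dZ_0^{-\alpha}\,\mathbb Ee^{\alpha\gamma X_1}=O(d^{-2})+d^{\,1+\alpha^2y^2-\alpha(1+y^2)+o(1)}.$$
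The choice $\alpha=\min\{2,(1+y^2)/(2y^2)\}$ gives the bound on $F$.

Since $\xi$ is independent of $Y$, (11) gives $\mathbb Ee^{\gamma X_J}\le e^{\gamma rb+\gamma^2(1-r^2)/2}=d^{\,2ry+y^2(1-r^2)}$. Dividing by $Z_0$ yields $G_r(\gamma)\le d^{-(1-ry)^2+o(1)}$. Finally, splitting according to whether $\|X\|_\infty\le4b$,
$$G_r'(\gamma)\le2\,\mathbb E[\pi_J\|X\|_\infty]\le8b\,G_r(\gamma)+O(d^{-2}).$$

(ii) Put $\bar y=\min\{y,1\}$ and $x=b(1+\bar y^2)/(2\bar y)\ge b$. Consider the event
$$X_1\in[x,x+1],\qquad X_2\in[\bar yb-2,\bar yb-1],\qquad\sum_{i\ge3}e^{\bar yb(X_i-x)}\le2.$$
The last sum has mean at most $1$, so the event has probability $d^{-(x/b)^2-\bar y^2+o(1)}$. On it, $\sum_{i\ge3}e^{\gamma(X_i-x)}\le2^{y/\bar y}$, so $\pi_1\ge c_\delta$. Also $\Delta\ge1$ and $e^{-\gamma\Delta}=d^{-(1-\bar y^2)+o(1)}$. By (13),
$$F'(\gamma)\ge d^{\,1-(x/b)^2-o(1)}=d^{-I(y)-o(1)}.$$

(iii) Put $\sigma=\sqrt{1-r^2}$ and intersect $\mathcal E$ with
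$$Y_1\in[b,b+1],\quad\xi_1\in[\sigma\gamma,\sigma\gamma+1],\quad Y_2\in[r\gamma-1,r\gamma],\quad\xi_2\in[\sigma\gamma-1,\sigma\gamma].$$
The intersection has probability $d^{-1-\sigma^2y^2-y^2+o(1)}$. On it, $J=1$, $Y_1-Y_2\ge\delta b$ and $\Delta\ge\delta b/2$. Moreover, $X_1=(r+\sigma^2y)b+O(1)$ and $X_2=yb+O(1)$. The hypothesis on $(r,y)$ gives $Z\le d^{1+y^2+o(1)}$, so $\pi_1\pi_2\ge d^{\,2ry+2\sigma^2y^2-2-o(1)}$. Substituting into (14) gives the exponent $-1+2ry+\sigma^2y^2-y^2=-(1-ry)^2$. ∎

## C Proof of Theorem 2

Throughout, $d$ exceeds a sufficiently large absolute constant. We index round $t+1$ by $s=t/T$ in the grid $\mathcal S=\{0,1/T,\dots,1-1/T\}$ and write $\pi(s)=\pi_{t+1}$. The process $W(t/T)=-S_t/\sqrt T$ is a standard Brownian motion sampled at multiples of $1/T$, and $J=\arg\max_jW_j(1)$. Define
$$H_s=\mathbb E\pi_J(s),\qquad N_s=\mathbb E\|\pi(s)\|^2,\qquad\Gamma=\frac1T\sum_{s\in\mathcal S}(2H_s-N_s).$$
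By Lemma 1,
$$\mathcal L(\theta)=\mathbb E\big[(\min_jS_{T,j})^2\big]-T\,\Gamma(\theta).\tag{16}$$

### C.1 A configuration with polylogarithmic gain

**Proposition 1.** *If $T\ge\log d$, some $\theta$ with $a=\mathbf 0$ has $\Gamma(\theta)\ge cb^{-15}$.*

*Proof.* Let $m=\lceil b^4\rceil$ and $n=\lfloor d/(2m^2+2)\rfloor$. Form $n$ disjoint blocks of actions, each with one *leader* and $m^2$ *followers*. At least $d/2$ actions remain, and we call them the *reserve*. For a leader $j$, let $E_j=e^{bW_j(s)-b^2s/2}$, which has mean $1$. Use the unnormalized weights
$$m^{-s}E_j\ \text{ for leader }j,\qquad m^{-2s}E_j\ \text{ for each of its followers},\qquad1\ \text{ for each reserve action}.$$
Their logarithms are linear in $(W(s),s)$, hence of the form $VS_t+tv_c$. So model (1) realizes this policy with $a=\mathbf 0$.

Put $u=1-s$. The block of $j$ has total weight $(m^{-s}+m^{2u})E_j$, which lies between $E_j$ and $2m^{2u}E_j$. The leader has a share $1/(1+m^{1+u})$ of it, and each follower has a share of at most $m^{-2}$.

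*The penalty.* The block of $j$ receives probability $Q_j\le4m^{2u}\min\{1,E_j/d\}$ and contributes at most $2Q_j^2/m^2$ to $\|\pi(s)\|^2$. With $\alpha=1+u/2$,
$$\mathbb E\min\{1,E_j/d\}^2\le\mathbb E(E_j/d)^\alpha=d^{\,s\alpha(\alpha-1)-\alpha}\le d^{-1-u^2/4}.$$
Also $m^{4u}d^{-u^2/4}\le\exp(16(\log m)^2/\log d)\le2$. The reserve contributes at most $2/d$. Hence, for every $s$,
$$N_s\le\frac2d+\frac{64n}{m^2d}\le\frac2d+\frac{32}{m^4}.$$

*The reward.* Suppose $u\le1/\log d$, and fix a leader $j$. The event $W_j(1)\ge W_j(s)\ge b$ has probability $\frac12\bar\Phi(b/\sqrt s)\ge c/(bd)$, and on it $E_j\ge d$.

The total weight outside the block of $j$ has mean at most $d$, and $d\bar\Phi(b)\to0$. So with probability at least $1/3$, independently of $W_j$, this weight is at most $2d$ and all $i\ne j$ satisfy $W_i(1)<b$.

On both events, $J=j$ and $Q_j\ge1/3$. Since $m^u\le2$, this gives $\pi_j(s)\ge1/(9m)$. Summing over the leaders,
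$$H_s\ge\frac{cn}{mbd}\ge\frac{c}{m^3b}.$$

There are $\lfloor T/\log d\rfloor\ge T/b^2$ such rounds. Therefore
$$\Gamma\ge\frac c{m^3b^3}-\frac{32}{m^4}-\frac2d\ge cb^{-15}.\qquad∎$$

### C.2 The gain of smoothed fictitious play with a bias

**Proposition 2.** *For all $T\ge2$, $\beta\in\mathbb R$ and $\mu\in\mathbb R^d$, the policy $\pi(s)=\operatorname{Softmax}(z(s))$ with $z(s)=\beta W(s)+s\mu$ has $\Gamma\le2\exp(-b^{1/6}/4)$.*

*Proof.* Let $\lambda=b^{1/12}$ and $\bar N=\frac1T\sum_{s\in\mathcal S}N_s$. Call $s$ *late* if $s>1-\lambda^2/b^2$. If $s$ is not late, put $p=\mathbb E[e_J\mid W(s)]$. The inequality $2\langle\pi,p\rangle\le\frac12\|\pi\|^2+2\|p\|^2$ and (10) give
$$2H_s-\tfrac12N_s\le2d^{-(1-s)/2}\le2e^{-\lambda^2/4}.$$
We will show that every late $s$ satisfies
$$H_s\le e^{-\lambda^2/4}+C\lambda^9b\,\bar N.\tag{17}$$
At most $T\lambda^2/b^2$ grid points are late, so this implies
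$$\Gamma\le2e^{-\lambda^2/4}+\Big(\frac{C\lambda^{11}}b-\frac12\Big)\bar N\le2e^{-\lambda^2/4},$$
as claimed. Fix a late $s$, and put $X=W(s)/\sqrt s$ and $\gamma=\beta\sqrt s$.

**Step 1: the case $\gamma<b-\lambda$.** Let $\gamma_+=\max\{\gamma,0\}$. With the other coordinates fixed, $e^{-\gamma_+X_j}\pi_j(s)$ is nonincreasing in $X_j$. The association inequality under $\mathcal N(\gamma_+,1)$ gives
$$\mathbb E[\pi_j(s);X_j\ge b-1]\le\bar\Phi(b-1-\gamma_+)\,\mathbb E\pi_j(s).$$
Summing over $j$, we get $H_s\le\bar\Phi(\lambda-1)+\mathbb P(X_J<b-1)$.

Now $X_J=\sqrt s\,M+\sqrt{1-s}\,\xi_J$, where $M=\max_jW_j(1)$ and $\xi_J$ is standard normal. Since $\sqrt s\,(b-\frac12)\ge b-\frac34$,
$$\mathbb P(X_J<b-1)\le\exp\big(-d\bar\Phi(b-\tfrac12)\big)+\exp\big(-b^2/(32\lambda^2)\big).$$
As $d\bar\Phi(b-\frac12)\ge ce^{b/2}/b$, we obtain $H_s\le e^{-\lambda^2/4}$. From now on, assume $\gamma\ge b-\lambda$.

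**Step 2: bounding the reward by threshold crossings.** Define
$$h(\tau,g)=\mathbb E\min\{1,e^{g(X_1-\tau)}\}=\bar\Phi(\tau)+\int_0^\infty e^{-gx}\varphi(\tau-x)\,dx.$$
If $g\ge g_0:=b-2\lambda$ and $\tau\ge b+1$, then
$$h(\tau,g)\le\mathbb Ee^{g_0(X_1-b-1)}=e^{2\lambda^2-g_0}/d\le e^{-b/2}/d.\tag{18}$$
By continuity, we can choose a deterministic level $\zeta$ such that the thresholds $\tau_j=(\zeta-s\mu_j)/\gamma$ satisfy $\sum_jh(\tau_j,\gamma)=\lambda^2$.

The variables $U_j=\min\{1,e^{z_j(s)-\zeta}\}$ are independent, lie in $[0,1]$, and have means $h(\tau_j,\gamma)$. Hence
$$\mathbb P\Big(\sum_jU_j<1\Big)\le e\,\mathbb Ee^{-\sum_jU_j}\le e^{1-\lambda^2/2}.$$
Outside this event, $\sum_je^{z_j(s)}\ge e^\zeta$, so $\pi_j(s)\le U_j$ for every $j$.

Let $A=\{j:\tau_j\le b+1\}$ and $w_j=\bar\Phi(\max\{\tau_j,q\})$. For $j\in A$, we claim that
$$\mathbb E[U_j;J=j]\le e^{-\lambda^2}/d+C\lambda^2w_j.$$
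If $\tau_j\le q$, this holds because $w_j=1/d=\mathbb P(J=j)$. Otherwise $q<\tau_j\le b+1$. The event $U_j<e^{-\lambda^2}$ contributes at most $e^{-\lambda^2}/d$. Its complement contributes at most
$$\bar\Phi(\tau_j)+\varphi(\tau_j)\int_0^{\lambda^2/\gamma}e^{(\tau_j-\gamma)x}\,dx\le C\lambda^2\bar\Phi(\tau_j),$$
where we used $(\tau_j-\gamma)\lambda^2/\gamma\le1$ and $\varphi(\tau_j)\le(b+2)\bar\Phi(\tau_j)$. This proves the claim. Using (18) for $j\notin A$, we conclude that
$$H_s\le e^{-\lambda^2/4}+C\lambda^2\sum_{j\in A}w_j.\tag{19}$$

**Step 3: moving the thresholds to earlier rounds.** Let $s'=\rho^2s$ with $1-1/(\lambda b)\le\rho\le1$. Put $B=b+3\lambda$ and $\zeta'=\rho^2\zeta+\rho(1-\rho)\gamma B$. At time $s'$, the logits have standard deviation $\rho\gamma\ge b-\lambda-1$. The level $\zeta'$ corresponds to the thresholds
$$\tau_j(\rho):=\frac{\zeta'-s'\mu_j}{\rho\gamma}=\rho\tau_j+(1-\rho)B.$$
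For $j\in A$ we have $\tau_j(\rho)\le b+2$, and direct differentiation gives
$$\frac{\partial}{\partial\rho}h(\tau_j(\rho),\rho\gamma)=\gamma\int_0^\infty\big(B-\tau_j(\rho)-x\big)\,e^{-\rho\gamma x}\varphi(\tau_j(\rho)-x)\,dx.$$
The weight in this integral is proportional to the density of $\mathcal N(\tau_j(\rho)-\rho\gamma,1)$ conditioned to be positive. Its mean is at most $\max\{\tau_j(\rho)-\rho\gamma,0\}+1\le\lambda+4$, while $B-\tau_j(\rho)\ge3\lambda-2$. So the derivative is nonnegative, and $h(\tau_j(\rho),\rho\gamma)\le h(\tau_j,\gamma)$. For $j\notin A$ we have $\tau_j(\rho)>b+1$, so (18) applies. Altogether,
$$\sum_jh(\tau_j(\rho),\rho\gamma)\le\lambda^2+1.\tag{20}$$
For $j\in A$, the bound $q\ge b-1$ also gives $\tau_j(\rho)\le\max\{\tau_j,q\}+4/b$. By the Mills ratio bound,
$$\bar\Phi(\tau_j(\rho))\ge cw_j.\tag{21}$$

**Step 4: threshold crossings force a penalty.** Suppose $s'\in\mathcal S$. Let $U_j'=\min\{1,e^{z_j(s')-\zeta'}\}$ and $U'=\sum_jU_j'$. If some $U_j'=1$, then $\max_j\pi_j(s')\ge1/U'$. Moreover, at most $U'$ indices have $U'_j=1$. Therefore
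$$\|\pi(s')\|^2\ge\sum_{j:\,U_j'=1}\Big(1+\sum_{i\ne j}U_i'\Big)^{-3}.$$
Independence, Jensen's inequality, (20) and (21) give
$$N_{s'}\ge c(\lambda^2+2)^{-3}\sum_{j\in A}w_j.$$
The admissible values of $s'$ form an interval of length at least $1/(2\lambda b)$ whose right endpoint is the grid point $s$. This interval contains at least $T/(2\lambda b)$ grid points. Hence $\sum_{j\in A}w_j\le C\lambda^7b\,\bar N$, and (19) gives (17). ∎

### C.3 Proof of part (a)

Choose $d_0$ so that, for $d\ge d_0$, both propositions apply, the lower bound of Proposition 1 is at least $3(\log d)^{-8}$, and the upper bound of Proposition 2 is at most $(\log d)^{-8}$. The model $\theta_k$ is the case $\beta=k\sqrt T$, $\mu=\mathbf 0$ of Proposition 2. Part (a) now follows from (16). ∎

### C.4 Proof of part (b)

Fix $d\ge d_0$ and suppose that the claim fails. Then, along a sequence $T\to\infty$, there are approximate minimizers $\theta^{(T)}$ with worst-case regret $o(T)$ on $[-1,1]^d$. By (16) and Proposition 1,
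$$\Gamma(\theta^{(T)})\ge2(\log d)^{-8}.\tag{22}$$

Up to multiples of $\mathbf 1$, the logits in (1) have the form $\sigma_T\sum_{i\le t}f_T(\ell_i)$. Here $\sigma_T\ge0$, and $f_T$ is a unit vector, for a fixed norm, in the finite-dimensional space of polynomial maps $\mathbb R^d\to\mathbf 1^\perp$ of degree at most two. Passing to a subsequence, we may assume $f_T\to f\ne0$.

**Step 1: the limit is $f(\ell)=-\kappa\Pi_0\ell$ with $\kappa\ne0$.** Let $\nu$ be a finitely supported distribution on $[-1,1]^d$ with mean $\bar\ell$. We claim that
$$\bar\ell_i=\min_j\bar\ell_j\quad\Longrightarrow\quad\mathbb E_\nu f_i=\max_j\mathbb E_\nu f_j.\tag{23}$$
Suppose first that $i$ is the unique minimizer and that $\mathbb E_\nu f_j>\mathbb E_\nu f_i$ for some $j$. Draw the losses i.i.d. from $\nu$. For large $T$, Chebyshev's inequality shows that logit $j$ exceeds logit $i$ in round $t$ with probability $1-O(1/t)$. In that case $\pi_{t,i}\le1/2$. The expected regret is then at least
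$$\min_{j'\ne i}(\bar\ell_{j'}-\bar\ell_i)\sum_{t=1}^T\mathbb E[1-\pi_{t,i}]=\Omega(T),$$
a contradiction. For a minimizer $i$ that is not unique, mix $\nu$ with a vanishing point mass at $-e_i$. This proves (23).

Apply (23) to the uniform distribution on $\{\ell,-\ell\}$. The vector $f(\ell)+f(-\ell)\in\mathbf 1^\perp$ has equal coordinates, so it vanishes. Thus $f$ is odd, and hence linear. The point mass at $e_j$ shows that the coordinates of $f(e_j)$ other than $j$ are equal, so $f(e_j)=-\kappa_j\Pi_0e_j$ for some $\kappa_j$. The point mass at $\mathbf 1$ gives $f(\mathbf 1)=\mathbf 0$, so all $\kappa_j$ equal a common value $\kappa$. It is nonzero because $f\ne0$.

**Step 2: comparison on Gaussian losses.** Let $\mu_T=\mathbb Ef_T(\ell)$ for $\ell\sim\mathcal N(\mathbf 0,I)$. Write
$$\sum_{i\le t}f_T(\ell_i)=x_t+n_t,\qquad x_t=-\kappa\Pi_0S_t+t\mu_T.$$
Then $n_t$ is a sum of $t$ centered i.i.d. terms, and $\mathbb E\|n_t\|^2\le\eta^2t$ for some positive $\eta=\eta_T\to0$.

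Let $g_t$ be the smallest distance between two coordinates of $x_t$. Each coordinate difference is Gaussian with variance $2\kappa^2t$. So, uniformly in $t\ge1$, with probability $1-O(\sqrt\eta)$,
$$g_t\ge\sqrt{\eta t}\qquad\text{and}\qquad\|n_t\|\le\eta^{3/4}\sqrt t.$$
On this event, for small $\eta$, all coordinate gaps remain at least $g_t/2$ along the segment from $x_t$ to $x_t+n_t$. The softmax Jacobian is positive semidefinite with trace $1-\|\pi\|^2\le2(1-\max_j\pi_j)$. Therefore
$$\big\|\operatorname{Softmax}(\sigma_T(x_t+n_t))-\operatorname{Softmax}(\sigma_Tx_t)\big\|\le2d\,\sigma_Te^{-\sigma_Tg_t/2}\|n_t\|\le\frac{2d\|n_t\|}{g_t}\le2d\eta^{1/4}.$$
This bound does not depend on $\sigma_T$. Since $2\pi_J-\|\pi\|^2$ is bounded and Lipschitz on the simplex, the values of $\Gamma$ for the two policies differ by $o(1)$.

The policy $\operatorname{Softmax}(\sigma_Tx_t)$ has the form covered by Proposition 2. Hence $\Gamma(\theta^{(T)})\le(\log d)^{-8}+o(1)$, which contradicts (22). ∎

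## D Proof of Theorem 3

Let $J_j$ be the best action in hindsight for block $j$. The total comparator $\sum_j\min_i\sum_t(x_{j,t})_i$ is Lipschitz in $x_t$ with gradient $(e_{J_1},\dots,e_{J_d})$ almost everywhere. The proof of Lemma 1, applied in $\mathbb R^{d^2}$, therefore gives
$$\mathcal L_{\rm swap}=\text{const}+\sum_{j=1}^d\sum_{t=1}^T\mathbb E\|p_{j,t}-e_{J_j}\|^2.$$
The $j$-th term depends only on the parameters of head $j$.

Call the entries of $V^{(j)}$ and $a^{(j)}$ that act on blocks other than $j$ the *cross parameters*. Changing the sign of those input blocks preserves their law and $J_j$. So the $j$-th term is unchanged when all its cross parameters change sign, and its gradient in these parameters vanishes when they are all zero.

The subspace on which all cross parameters vanish is thus invariant under gradient flow, and a point that is stationary within it is stationary in the full space. On this subspace, $\mathcal L_{\rm swap}$ is a constant plus a sum of $d$ copies of $\mathcal L$, one for each head. The claims follow from Theorem 1(a) and Theorem 2(a), applied to each head. ∎

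## E Additional Background

**Minimizers of attention models.** For in-context linear regression, global minimizers of a single linear attention layer implement a step of gradient descent (Ahn et al., 2023; Mahankali et al., 2024). Park et al. (2025) proved a counterpart for the regret loss on the ball. Theorem 2 shows that the corresponding statement fails on the simplex. Mohri et al. (2026) study a different route to low-regret models, based on next-token prediction.

**Predicting the best action.** The computation in Lemma 1 is the usual one in quadratic hedging (Föllmer and Sondermann, 1986), with the best cumulative loss as the claim to be hedged. The unconstrained optimal policy is a Gaussian version of the random playout strategies of Rakhlin et al. (2012). Park et al. (2025) relate prediction of the best action to follow-the-perturbed-leader in their model of supervised pre-training.
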